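# Correcting Enriched Rollouts at the Chernoff Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards often draws rollouts from a hinted guide and corrects them with importance weights. The cost of this correction typically grows exponentially with response length, at a rate set by a Kullback–Leibler (KL) divergence. We show that restarting generation from prefixes lowers the rate to Chernoff information, and that this rate is optimal in the worst case.

We compare the guide with the reward-conditioned base policy on responses of length $l$. Suppose their next-token $\chi^2$-divergence is at most $v\le l^2$ at every prefix from which reward is possible. Suppose also that their next-token Chernoff informations sum to at most $C$ along every rewarded response. Given these bounds and a bound on the range of the weights, we construct an unbiased gradient estimator whose second moment is within a factor of $7$ of that of a perfect guide. It needs no value model and makes $\exp(C+\tilde O(1+(vl)^{2/3}))$ expected queries to the policies and the verifier.

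Conversely, we give tasks on which the guide always succeeds, yet every algorithm needs $\Omega(e^{C})$ queries to find the direction of the gradient. Under the same token-level bounds, procedures restricted to independent rollouts must pay the KL exponent. That exponent is about four times larger for small, smooth mismatch, and can be larger by an arbitrary factor.

## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a base policy $\pi$ to increase its expected reward $J$, using the gradient

$$
g=\nabla_\theta J=\mathbb E_{x\sim\pi}\big[R(x)\nabla_\theta\log\pi(x)\big].
$$

On hard problems, almost no rollout from $\pi$ is rewarded. *Enrichment* addresses this by sampling from a guide $q$, such as the same model prompted with a hint. The weight $\pi(x)/q(x)$ then restores the intended gradient in expectation (Agrawal et al., 2026; Kim & Barke, 2026).

This weight is a product over tokens, and its variance can grow exponentially with length. Kim and Barke (2026) propose sequential Monte Carlo (SMC) as a remedy and, under stability and particle-order assumptions, bound its absolute error. When rewards are sparse, however, $g$ is of the order of the tiny number $J$, so a useful estimate needs error small *relative to $J$*. Accurate value models make this possible in polynomial time (Rohatgi et al., 2025; Golowich et al., 2026), but a hinted policy does not come with one. This leaves the following question:

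> *Given only a base policy, a guide and a verifier, how much does correction have to cost?*

The classical answer is $e^{\mathrm{KL}}$ rollouts, where the divergence is that of the reward-conditioned base policy from the guide (Chatterjee & Diaconis, 2018). That answer concerns independent samples. A language model can also be restarted from any prefix, and we show that this ability changes the exponent.

We first bound the guide's error token by token, in $\chi^2$-divergence and in Chernoff information (Section 2). Under these bounds and a range condition, we give an unbiased estimator whose cost is the exponential of the total Chernoff information, up to a lower-order term in the exponent (Section 3). It uses terminal weights alone and assumes no mixing or parametric structure.

We then show that no algorithm has a smaller worst-case exponent, and that independent rollouts cannot attain it, however they are processed (Section 4). For a fixed token-level mismatch against a uniform guide, the optimal number of queries is therefore

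$$
\exp\big(l\cdot\text{Chernoff information per token}+o(l)\big).
$$

These are results on query complexity. The optimal cost is still exponential, and we make no claim about practical speed at present response lengths.

## 2 How the Guide Sets the Cost of Correction

**Setting and notation.** Fix one problem and parameters $\theta$. Responses have length $l$, after padding, over a vocabulary $\mathcal A$ of size $m\ge2$. Rewards lie in $[0,1]$, and $J>0$. For a prefix $s$, let $J(s)=\mathbb E_\pi[R\mid s]$, and call $s$ *live* if $\pi(s)J(s)>0$.

A *query* returns one of two things:

- the next-token laws of $\pi$ and $q$ at a chosen prefix, together with the gradient of $\log\pi(\cdot\mid s)$;
- the reward of a chosen complete response.

### 2.1 Comparing the guide with a perfect guide

The *perfect guide* is

$$
\pi^+(x)=\frac{\pi(x)R(x)}{J}.
$$

For binary rewards, it is the base policy conditioned on success. Sampling from it would give every rollout the weight $\pi R/\pi^+=J$.

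We assume that $q(x)>0$ whenever $\pi^+(x)>0$. For prefixes with $q(s)>0$, define the *value*

$$
V(s)=\frac{\pi(s)J(s)}{q(s)}.
$$

Then $V(\emptyset)=J$ and $V(s)=\mathbb E_{a\sim q(\cdot\mid s)}V(sa)$, so $V$ is a martingale along guided rollouts. On a complete response, $V(x)=\pi(x)R(x)/q(x)$ is the usual reward-weighted correction. Its value at a shorter prefix is not observed.

At a live prefix, the guide's error is described by

$$
\omega(a\mid s)=\frac{\pi^+(a\mid s)}{q(a\mid s)}=\frac{V(sa)}{V(s)},
\qquad
\Lambda_s(\beta)=\log\sum_{a:\ \pi^+(a\mid s)>0}q(a\mid s)\,\omega(a\mid s)^\beta .
$$

### 2.2 Three exponents

The function $\Lambda_s$ is convex and $\Lambda_s(1)=0$. It determines three measures of mismatch:

$$
\underbrace{c(s)=-\min_{0\le\beta\le1}\Lambda_s(\beta)}_{\text{Chernoff information}}
\ \le\
\underbrace{\Lambda_s'(1)}_{\text{KL divergence}}
\ \le\
\underbrace{\Lambda_s(2)}_{\log(1+\operatorname{Var}_q\omega)} .
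\tag{1}
$$

Both inequalities follow from the tangent to $\Lambda_s$ at $1$. The last quantity governs the variance of standard correction, and the middle one its sample size. We show that the first governs the cost of correction with restarts.

**Example 1 (Small mismatch).** If $\omega=1+\epsilon\xi$ for a fixed bounded $\xi$, and $v=\operatorname{Var}_q\omega$, the three quantities are $v/8$, $v/2$ and $v$, up to $O(\epsilon^3)$. For a guide $(0.5,0.5)$ and a perfect guide $(0.6,0.4)$, they are about $0.0051$, $0.0201$ and $0.0392$. Passing from KL to Chernoff takes roughly a fourth root of the leading cost.

**Example 2 (An undersampled token).** Let the guide be uniform. Let the perfect guide choose one special token with probability $1/2$, and otherwise choose uniformly. The KL divergence is at least $\frac12\log m-\log2$. Since $\omega\ge1/2$, the Chernoff information is at most $\log2$. The ratio of the two exponents is thus unbounded.

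**Assumption 1.** The learner knows numbers $v>0$, $C\ge0$ and $D\ge1$ such that:

- (i) $\operatorname{Var}_{a\sim q(\cdot\mid s)}\omega(a\mid s)\le v$ at every live prefix of length less than $l$;
- (ii) $\sum_{t=0}^{l-1}c(x_{1:t})\le C$ whenever $\pi^+(x)>0$;
- (iii) $J\ge e^{-D}$, and $V(x)\le e^D$ whenever $q(x)>0$.

Condition (i) has the form of the token-variance assumption of Kim and Barke, with $\pi^+$ in place of $\pi$. In (ii), the positions at which the guide errs may depend on the response and need not be known. The cost depends only polynomially on the range parameter $D$.

## 3 Correcting Enriched Rollouts with Lazy Comparisons

**Theorem 1.** *Suppose Assumption 1 holds with $v\le l^2$, and put $L=\log(2lmD)$. There is a randomized procedure returning a response $X$ and a weight $W\ge0$ such that $\hat g=W\nabla_\theta\log\pi(X)$ satisfies*

$$
\mathbb E\hat g=g,
\qquad
\mathbb E\|\hat g\|^2\le7J^2\,\mathbb E_{x\sim\pi^+}\|\nabla_\theta\log\pi(x)\|^2 .
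$$

*Its expected number of queries is at most*

$$
\exp\Big(C+O\big((vl)^{2/3}L^{1/3}+L\big)\Big),
$$

*where the implied constant is absolute.*

One rollout from the perfect guide satisfies the same second-moment bound with $1$ in place of $7$. This section describes the procedure, and Appendix A contains the proof.

### 3.1 Comparing a value with a threshold

The basic operation decides whether $V(s)$ exceeds a threshold $\lambda$, up to a small relative tolerance.

Fix a block length $\Delta$ and put $\zeta=v\Delta$. A *child* of $s$ is a prefix obtained by generating $\min(\Delta,l-|s|)$ more tokens from $q$. The integer argument $b$ below is a budget for the Chernoff information that remains. The sample sizes $n_k$, $n$ and $N$ are set in Appendix A.2.

**Procedure** $\mathrm{Compare}(s,\lambda,b)$**.** If $s$ is complete, compute $V(s)$ and answer YES exactly when $V(s)\ge\lambda$. Otherwise perform two steps.

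1. *Screen.* For each integer $0\le k\le\min(b,\zeta)$, draw $n_k$ children $w$ and call $\mathrm{Compare}(w,\lambda/e,b-k)$ on each. If no call answers YES, answer NO and stop.
2. *Count.* For $i=1,\dots,N$, draw a child $w_i$ and call $\mathrm{Compare}(w_i,i\lambda/n,b)$. Answer YES exactly when at least $n$ of these calls do.

All draws and calls use fresh randomness.

The Count step provides accuracy. With exact comparisons, the expected number of positive answers would be

$$
\sum_{i=1}^N\mathbb P\big(V(w)\ge i\lambda/n\big)\approx \frac{nV(s)}{\lambda}.
$$

It needs a large $N$, because it must reach the rare children that carry most of the mean.

The Screen step provides speed. It looks only for a child that roughly *keeps* the parent's value. Such children appear at the Chernoff rate (Lemma 1), so they can be far more common than those that carry the mean.

### 3.2 Why the expensive step does not compound

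Running Count in every call would multiply the cost by $N$ for each block. Two facts prevent this.

First, a call reaches Count with probability bounded by a multiple of $V(s)/\lambda$. Second, the calls made by Count have thresholds that increase with $i$. Their ratios of value to threshold sum, in expectation, to

$$
\sum_{i=1}^N\frac{nV(s)}{i\lambda}\le n(1+\log N)\,\frac{V(s)}{\lambda}.
$$

Thus, although Count makes $N$ calls, it sets off only logarithmically many further Counts in terms of $N$. The expected cost has an upper bound that is affine in $V(s)/\lambda$, and the martingale property carries this bound through the recursion. In the resulting estimate, $N$ appears as a single factor and is not raised to the number of blocks (Lemma 3).

### 3.3 From comparisons to an unbiased gradient

Lowering $\lambda$ until Compare answers YES gives an estimate of $V(s)$. We use these estimates to reweight the guide's next-token probabilities, which produces a policy $\hat q$ that covers $\pi^+$ well. We then sample from the equal mixture of $\hat q$ and $\pi$ and apply the exact importance weight.

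Errors in the value estimates can increase the variance, but they cannot bias the gradient.

## 4 The Limits of Correction

Fix a non-uniform law $p$ with full support on $\mathcal A$, and let $p_0$ be uniform. For the pair $(p,p_0)$, write $c_p$ for the Chernoff information, $\kappa_p=\mathrm{KL}(p\|p_0)$ and $v_p=\chi^2(p\|p_0)$. Strict convexity in (1) gives $0<c_p<\kappa_p$.

Let $\mathcal T_l(p)$ be the class of tasks of length $l\ge2$ with $\|\nabla_\theta\log\pi\|\le1$ that satisfy Assumption 1 with

$$
v=v_p,\qquad C=c_pl,\qquad D=l\log\big(1/\min_ap(a)\big).
$$

Put $\varepsilon=\|p-p_0\|/10$. An algorithm *corrects* a task if its output satisfies $\|\hat g-g\|\le\varepsilon J$ with probability at least $2/3$. The results of this section are proved in Appendix B.

### 4.1 No algorithm beats the Chernoff exponent

**Theorem 2.** *For every $l\ge2$ there is a finite family of binary-reward tasks in $\mathcal T_l(p)$, on each of which the guide succeeds with probability one, with the following property. Any algorithm making at most $T$ adaptive queries satisfies*

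$$
\mathbb E\cos\angle(\hat g,g)\le2T\,e^{-c_p(l-1)}
$$

*on some task in the family. Here the cosine is zero if $\hat g=0$. Moreover, $\|g\|/J\to\|p-p_0\|/2$ on these tasks as $l\to\infty$.*

The construction conceals a family of solutions beneath a constant background weight. A response reveals the family only if its weight exceeds the background, and that happens at the Chernoff rate.

The cosine bound is non-asymptotic, so $p$ may depend on $l$. For $p=(\frac{1+\epsilon}2,\frac{1-\epsilon}2)$ we have $c_p\ge\epsilon^2/8$. Token errors as small as $\epsilon=l^{-0.49}$ can therefore make correction superpolynomially expensive, even when the guide never fails.

### 4.2 Independent rollouts pay the KL exponent

**Theorem 3.** *Fix $0<\tau<\kappa_p$. For all large $l$ there are two tasks in $\mathcal T_l(p)$ with the following property. Any procedure that corrects both, and queries only along independently drawn rollouts from $q$, needs at least $\frac13e^{(\kappa_p-\tau)(l-1)}$ rollouts.*

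The procedure may process its observations in any way. On these tasks, $\pi$ and $q$ agree until the last token. The SMC corrector of Kim and Barke, run with constant enrichment weights, never resamples and is therefore covered by the theorem.

**Corollary 4.** *Fix $p$. Let $T_l$ be the least worst-case number of queries of an algorithm that corrects every task in $\mathcal T_l(p)$. Then, as $l\to\infty$,*

$$
c_pl-O_p(1)\ \le\ \log T_l\ \le\ c_pl+O_p\big(l^{2/3}\log^{1/3}l\big).
$$

## 5 Discussion and Related Work

**Correction in RLVR.** Agrawal et al. (2026) apply importance ratios to hinted rollouts. Kim and Barke (2026) analyze the bias of uncorrected enrichment and introduce the SMC corrector that motivates this paper. Their guarantee concerns absolute error under bounds on $\pi/q$. Ours concerns error relative to $J$ under bounds on $\pi^+/q$, so neither implies the other.

**Sample size in importance sampling.** Chatterjee and Diaconis (2018) identify the KL exponent when the log-weight concentrates. Block and Shetty (2026) characterize partition-function estimation from independent samples through coverage. Theorem 3 adapts their tail-based reasoning to token-level constraints, and Theorem 1 goes below that exponent by using restarts. Bridge sampling is also governed by the overlap of two laws, but it requires samples from both (Bennett, 1976; Meng & Wong, 1996). We are given samples only from the guide.

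**Value models.** Approximate subtree weights permit polynomial-time sampling (Sinclair & Jerrum, 1989). Rohatgi et al. (2025) and Golowich et al. (2026) develop this principle for language models, and twisted SMC learns such weights (Zhao et al., 2024). Zhu and Lu (2026) prove exponential lower bounds with and without an approximate reward model. Theorem 2 is a lower bound of that general kind. To our knowledge, the Chernoff exponent and an algorithm attaining it are new.

**Nested simulation.** Recursive sampling of continuations follows Kearns et al. (2002). Spending less effort on values far from a threshold is familiar from nested risk estimation (Broadie et al., 2011; Giles & Haji-Ali, 2019). Lemma 1 uses the classical exponential change of measure behind Chernoff (1952), and the last step uses a defensive mixture (Hesterberg, 1995). The new ingredient is the Screen–Count recursion and its affine cost bound.

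**Scope.** Assumption 1 constrains every live prefix, and we have not verified it for any trained model. Optimality is in the worst case over a class, so individual tasks may be much easier. The lower bounds treat the base policy as a black box. The correct second-order term in Corollary 4 remains open.

## 6 Conclusion

Under token-level bounds on the guide's error, the worst-case exponent of correction is Chernoff information. Restarting from prefixes attains this exponent without bias and without a value model, while independent rollouts cannot. Any further reduction in the exponent must use more information than these bounds provide.

## Appendix A: Analysis of the Corrector

For a live prefix $s$, define the remaining Chernoff information

$$
K(s)=\max\Big\{\sum_{t=|s|}^{l-1}c(x_{1:t}):\ x\text{ extends }s,\ \pi^+(x)>0\Big\}\le C .
$$

The *height* of $s$ is $j=\lceil(l-|s|)/\Delta\rceil$. A child of $s$ has height $j-1$.

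### A.1 Children that keep their parent's value

Put

$$
\xi=\log(8\zeta+4),\qquad G=\exp\big(2\sqrt{\zeta\xi}+4\xi\big).
$$

**Lemma 1.** *Let $s$ be live and incomplete, and let $w$ be a random child. Then $\mathbb EV(w)=V(s)$ and $\mathbb EV(w)^2\le e^\zeta V(s)^2$. There is also an integer $0\le k\le\min(K(s),\zeta)$ such that*

$$
\mathbb P\big(V(w)\ge V(s)/e\ \text{ and }\ K(w)\le K(s)-k\big)\ge e^{-k}/G .
$$

*Proof.* The two moment statements follow by iterating $\mathbb E_q\omega=1$ and $\mathbb E_q\omega^2\le1+v$.

**A tilted guide.** Consider any live, incomplete prefix, and suppress it from the notation. Let $\beta$ minimize $\Lambda$ on $[0,1]$. On the support of $\pi^+$, define the probability law

$$
r(a)=q(a)\,\omega(a)^\beta e^{c},\qquad \ell(a)=\log\frac{r(a)}{q(a)} .
$$

Since $\Lambda'(1)\ge0$, optimality of $\beta$ gives $\Lambda'(\beta)\ge0$ and $\beta\Lambda'(\beta)=0$. Hence

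$$
\mathbb E_r\log\omega=\Lambda'(\beta)\ge0,\qquad \mathbb E_r\ell=\beta\Lambda'(\beta)+c=c .
$$

By (1), $c\le v$. By convexity, $\Lambda(1+\beta)\le\Lambda(2)\le v$. Therefore

$$
\mathbb E_r\omega=e^{\Lambda(1+\beta)+c}\le e^{2v}.
$$

The function $\Lambda(2\beta)-2\Lambda(\beta)$ is nondecreasing in $\beta\ge0$, again by convexity. Consequently

$$
\mathbb E_re^{\ell}=e^{\Lambda(2\beta)-2\Lambda(\beta)}\le e^{\Lambda(2)}\le1+v,
\qquad
\mathbb E_re^{-\ell}\le1 .
$$

For $0\le\alpha\le1$, comparing power series gives

$$
e^{\alpha\ell}-1-\alpha\ell\le\alpha^2\big(e^{|\ell|}-1-|\ell|\big)\le\alpha^2\big(e^\ell+e^{-\ell}-2\big).
$$

Taking expectations yields

$$
\mathbb E_re^{\alpha(\ell-c)}\le e^{-\alpha c}(1+\alpha c+\alpha^2v)\le e^{\alpha^2v}.
\tag{2}
$$

**One block under the tilted guide.** Generate the block from $r$. Let $Y=\log(V(w)/V(s))$. Let $S$ and $\mathcal L$ be the sums of $c$ and $\ell$ along the block. Then $0\le S\le\zeta$ and $K(w)\le K(s)-S$. The one-token bounds give $\mathbb E_rY\ge0$ and $\mathbb E_re^Y\le e^{2\zeta}$.

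Using $t_+\le e^{t-1}$,

$$
1\le\mathbb E_r(Y+1)_+\le(2\zeta+1)\,\mathbb P_r(Y\ge-1)+\mathbb E_r(Y-2\zeta)_+
\le(2\zeta+1)\,\mathbb P_r(Y\ge-1)+e^{-1}.
$$

Thus $\mathbb P_r(Y\ge-1)\ge1/(4\zeta+2)=2e^{-\xi}$.

Iterating (2) gives $\mathbb E_re^{\alpha(\mathcal L-S)}\le e^{\alpha^2\zeta}$. Put $t=2\sqrt{\zeta\xi}+2\xi$. Markov's inequality with $\alpha=\min(1,\sqrt{\xi/\zeta})$ gives

$$
\mathbb P_r(\mathcal L>S+t)\le e^{-\xi}.
$$

The event $\{Y\ge-1,\ \mathcal L\le S+t\}$ therefore has $r$-probability at least $e^{-\xi}$. The variable $\lfloor S\rfloor$ takes at most $\zeta+1$ values. So for some $k$, the part of this event on which $\lfloor S\rfloor=k$ has $r$-probability at least $e^{-\xi}/(\zeta+1)$. This $k$ is at most $\min(K(s),\zeta)$.

**Returning to the guide.** On that part of the event, the likelihood ratio of $q$ to $r$ is $e^{-\mathcal L}\ge e^{-k-1-t}$. Since $e(\zeta+1)\le e^\xi$, its $q$-probability is at least $e^{-k-t-2\xi}=e^{-k}/G$. ∎

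### A.2 Accuracy of the comparisons

For a tolerance $0<\gamma\le1/2$, set

$$
M=\lceil8e^\zeta/\gamma\rceil,\qquad
\delta=\frac{\gamma}{8M},\qquad
n=\Big\lceil\frac{12\log(2/\delta)}{\gamma^2}\Big\rceil,
$$

$$
N=nM,\qquad
n_k=\lceil2Ge^k\log(2/\delta)\rceil .
$$

We use the standard tail bounds for a sum $H$ of independent Bernoulli variables with mean $\mu$:

$$
\mathbb P(H\ge n)\le e^{-(n-\mu)^2/(2n)}\quad(\mu\le n),
\qquad
\mathbb P(H\le n)\le e^{-(\mu-n)^2/(2\mu)}\quad(\mu\ge n).
$$

**Lemma 2.** *Let $s$ have height $j$, let $\lambda>0$, and let $b\ge0$ be an integer.*

*(a) If $V(s)<(1-\gamma)^j\lambda$, then $\mathrm{Compare}(s,\lambda,b)$ answers NO with probability at least $1-\delta$.*

*(b) If $V(s)\ge(1+\gamma)^j\lambda$ and $b\ge K(s)$, it answers YES with probability at least $1-\delta$.*

*Proof.* We use induction on $j$. Both claims are immediate at $j=0$. For $j\ge1$, let $H$ be the number of YES answers that Count would obtain if it were run, and let $\mu=\mathbb EH$.

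**Part (a).** By induction and the inequality $\sum_{i\ge1}\mathbf 1\{t\ge i\}\le t$,

$$
\mu\le\sum_{i=1}^N\mathbb P\Big(V(w)\ge(1-\gamma)^{j-1}\frac{i\lambda}n\Big)+N\delta
\le n(1-\gamma)+\frac{n\gamma}8 .
$$

Thus $\mu\le n(1-\gamma/2)$, and $\mathbb P(H\ge n)\le e^{-n\gamma^2/8}\le\delta$.

**Part (b), Screen.** Take $k$ from Lemma 1. It is among the values used by Screen. A child in the event of that lemma satisfies

$$
V(w)\ge(1+\gamma)^{j-1}\lambda/e,\qquad K(w)\le b-k .
$$

By induction, each of the $n_k$ calls answers YES with probability at least $(1-\delta)e^{-k}/G\ge e^{-k}/(2G)$. So Screen stops the procedure with probability at most $\delta/2$.

**Part (b), Count.** Put $Z=V(w)/V(s)$. Every live child has $K(w)\le b$, so induction gives

$$
\mu\ge(1-\delta)\,\mathbb E\min\big(N,\lfloor n(1+\gamma)Z\rfloor\big).
$$

Use $\min(N,t)\ge t-t^2/(4N)$, together with $\mathbb EZ=1$ and $\mathbb EZ^2\le e^\zeta$. Since $n\ge8/\gamma$ and $N\ge8ne^\zeta/\gamma$,

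$$
\mu\ge(1-\delta)\Big(n(1+\gamma)-1-\frac{n^2e^\zeta}N\Big)
\ge\Big(1-\frac\gamma8\Big)\Big(1+\frac{3\gamma}4\Big)n
\ge\Big(1+\frac\gamma2\Big)n .
$$

Hence $\mathbb P(H<n)\le e^{-n\gamma^2/12}\le\delta/2$. Adding the two failure probabilities proves (b). ∎

### A.3 Cost of the comparisons

Define

$$
\Gamma=\sum_{i=1}^N\frac1i,\qquad
F=\sum_{0\le k\le\zeta}n_ke^{-k}\le3(\zeta+1)G\log(2/\delta),\qquad
Q=(eF+n)\Gamma .
$$

Call an invocation of Compare on a complete response a *leaf*. Every other invocation makes at least one recursive call, so each generated block lies on the path to a leaf. The number of queries is therefore at most $l+1$ times the number of leaves.

**Lemma 3.** *Let $s$ have height $j$. For every $\lambda>0$ and every integer $b\ge0$, the expected number of leaves of $\mathrm{Compare}(s,\lambda,b)$ is at most*

$$
e^b\Big(F^j+je^\zeta NQ^j\,\frac{V(s)}\lambda\Big).
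$$

*Proof.* Write $z=V(s)/\lambda$.

**Probability of a positive answer.** We claim that

$$
\mathbb P(\text{YES})\le\Gamma^jz .
\tag{3}
$$

This holds at height zero. At height $j$, a YES requires $H\ge n$. Markov's inequality, induction and $\mathbb EV(w)=V(s)$ give

$$
\mathbb P(H\ge n)\le\frac1n\sum_{i=1}^N\Gamma^{j-1}\frac{nz}i=\Gamma^jz .
$$

Applying (3) to the calls made by Screen, the probability $P$ of reaching Count satisfies

$$
P\le\sum_kn_k\,\Gamma^{j-1}ez\le e^{1+\zeta}F\,\Gamma^{j-1}z .
\tag{4}
$$

**The recursion.** We prove the bound $e^b(F^j+A_jz)$ by induction, starting with $A_0=0$. The expected number of leaves due to Screen is at most

$$
\sum_kn_k\,e^{b-k}\big(F^{j-1}+eA_{j-1}z\big)\le e^b\big(F^j+eFA_{j-1}z\big).
$$

Count uses fresh randomness, so its contribution is at most

$$
P\sum_{i=1}^Ne^b\Big(F^{j-1}+A_{j-1}\frac{nz}i\Big)
=e^b\big(PNF^{j-1}+Pn\Gamma A_{j-1}z\big).
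$$

Use (4) in the first term and $P\le1$ in the second. We may then take

$$
A_j=(eF+n\Gamma)A_{j-1}+e^{1+\zeta}NF^j\Gamma^{j-1}\le QA_{j-1}+e^\zeta NQ^j .
$$

It follows that $A_j\le je^\zeta NQ^j$. ∎

### A.4 Proof of Theorem 1

**Parameters.** Set

$$
h=\big\lceil(vl/L)^{1/3}\big\rceil,\qquad
\Delta=\lceil l/h\rceil,\qquad
\eta=\frac1{8l},\qquad
\gamma=\frac{\eta}{2h},\qquad
b=\lceil C\rceil .
$$

Since $v\le l^2$, we have $h\le l$ and $\zeta\le2vl/h$. Every prefix has height at most $h$.

The quantities $\zeta$, $1/\gamma$, $\log(1/\delta)$, $n$ and $\Gamma$ are bounded by fixed polynomials in $l$. Therefore

$$
\log Q=O\big(\sqrt{\zeta L}+L\big),\qquad \log(e^\zeta N)=2\zeta+O(L).
$$

By Lemma 3, one comparison makes at most $T_*(1+V(s)/\lambda)$ expected queries, where

$$
\log T_*=C+O\big(h\sqrt{\zeta L}+hL+\zeta\big)=C+O\big((vl)^{2/3}L^{1/3}+L\big).
\tag{5}
$$

The last step substitutes the value of $h$ and applies the weighted arithmetic–geometric mean inequality to the intermediate terms.

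We have $(1+\gamma)^h\le e^\eta$ and $(1-\gamma)^h\ge e^{-\eta}$. By Lemma 2, with error probability at most $\delta<1/4$, a comparison answers YES if $V(s)\ge e^\eta\lambda$, and NO if $V(s)<e^{-\eta}\lambda$.

**Estimating a value.** Put $f=e^{-D}$ and $U(s)=V(s)+f$. Condition (iii) and the martingale property give $V(s)\le e^D$ at every prefix.

Consider the thresholds $\lambda_i=e^{D-i\eta}$ for $i=0,1,\dots$, ending with the first one below $\eta f$. Their number is $I=O(l(D+\log(2l)))$. Put

$$
\delta'=\frac{e^{-2D}}{16\,lmI}.
$$

At each threshold in turn, take the majority of $O(\log(1/\delta'))$ independent comparisons, so that the error probability is at most $\delta'$. Stop at the first YES and return $\hat U(s)=\lambda_i+f$. If there is no YES, return $\hat U(s)=f$.

Suppose no vote errs. Stopping at $\lambda_i$ then implies $e^{-\eta}\lambda_i\le V(s)\le e^{2\eta}\lambda_i$. Never stopping implies $V(s)\le2\eta f$. So, except with probability $I\delta'$,

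$$
e^{-2\eta}\le\frac{\hat U(s)}{U(s)}\le e^{2\eta}.
\tag{6}
$$

To bound the cost, consider each threshold. If $V(s)/\lambda_i\le e^{2\eta}$, a comparison there costs $O(T_*)$ in expectation. Otherwise $i\ge1$, and the search reaches $\lambda_i$ only if the preceding vote erred, which has probability at most $\delta'$. In that case we use $V(s)/\lambda_i\le16le^{2D}\le1/\delta'$. Thus one value estimate makes

$$
O\big(I\,T_*\log(1/\delta')\big)=T_*e^{O(L)}
$$

expected queries.

**The estimator.** Regard the $\hat U(s)$ as an independent random table, indexed by prefixes with $q(s)>0$. Entries are computed only when needed and are then stored. Define

$$
\hat q(a\mid s)=\frac{q(a\mid s)\,\hat U(sa)}{\sum_{a'}q(a'\mid s)\,\hat U(sa')},
$$

where tokens of zero $q$-probability are omitted. Draw $X$ from $\frac12\hat q+\frac12\pi$ and return

$$
W=W(X),\qquad W(x)=\frac{\pi(x)R(x)}{\frac12\hat q(x)+\frac12\pi(x)}\le2 .
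$$

We take $\hat g=0$ when $W=0$.

Drawing $X$ and evaluating $W$ requires at most $lm$ table entries. Each is computed with fresh randomness, so the total expected cost is $T_*e^{O(L)}$. Together with (5), this is the stated bound.

**Mean and second moment.** Conditional on the table, $W$ is an exact importance weight. Hence $\mathbb E\hat g=g$.

Fix $x$ with $\pi^+(x)>0$. The at most $lm$ entries that determine $\hat q(x)$ all satisfy (6), except with probability $lmI\delta'\le J/16$. When they do, the martingale property of $U$ gives

$$
\hat q(x)\ge e^{-4\eta l}\,q(x)\frac{U(x)}{U(\emptyset)}\ge e^{-1/2}\,\frac{\pi(x)R(x)}{2J}.
$$

Here we used $U(x)\ge V(x)$ and $U(\emptyset)=J+f\le2J$. Averaging over the table,

$$
\mathbb EW(x)\le4\sqrt e\,J+J/8\le7J .
$$

Finally,

$$
\mathbb E\|\hat g\|^2=\sum_x\pi(x)R(x)\,\mathbb EW(x)\,\|\nabla_\theta\log\pi(x)\|^2
\le7J^2\,\mathbb E_{\pi^+}\|\nabla_\theta\log\pi\|^2 .\qquad∎
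$$

## Appendix B: Lower Bounds

### B.1 A family of tasks

Put $d=l-1$, $\rho=m^{-d}/2$ and $\omega_a=m\,p(a)$. For permutations $\sigma=(\sigma_1,\dots,\sigma_d)$ of $\mathcal A$ and a string $y$ of length $t\le d$, define

$$
Z_\sigma(y)=\prod_{i=1}^t\omega_{\sigma_i(y_i)} .
$$

Let $\psi$ be one of the functions $\max(1,z)$, $z$, or $\min(z,M_0)$ with $M_0\ge1$. On $(0,\infty)$, each is positive, continuous and nondecreasing, and $\psi(z)/z$ is nonincreasing.

The task $(\psi,\sigma)$ is defined as follows.

- Both policies generate the first $d$ tokens, $y$, uniformly.
- The guide then emits a fixed token $\star$.
- The base policy emits $\star$ with probability $\rho\,\psi(Z_\sigma(y))\le1/2$, and a second fixed token otherwise.
- The reward is $1$ if the last token is $\star$, and $0$ otherwise.
- The parameters are the logits of the first token, evaluated at zero.

The guide always succeeds. Writing $e_a$ for the coordinate vector of token $a$,

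$$
V(y\star)=\rho\,\psi(Z_\sigma(y)),\qquad \nabla_\theta\log\pi(x)=e_{x_1}-p_0 .
$$

**Lemma 4.** *Every task $(\psi,\sigma)$ belongs to $\mathcal T_l(p)$.*

*Proof.* The score has norm at most $1$, and $V\le1/2$. With $p_{\min}=\min_ap(a)\le1/2$,

$$
J\ge\rho\,(mp_{\min})^d\ge p_{\min}^l .
$$

This gives (iii). At the last position the guide is perfect.

Let $\Omega=\omega_A$ for a uniform token $A$. At a prefix $s$ of length $t\le d$,

$$
V(s)=\rho\,\Psi_t(Z_\sigma(s)),\qquad \Psi_t(z)=\mathbb E\,\psi(z\,\Omega_1\cdots\Omega_{d-t}),
$$

where the $\Omega_i$ are independent copies of $\Omega$.

For $t<d$ and $z=Z_\sigma(s)$, the token ratio $\omega(\cdot\mid s)$ therefore has the law of $\Omega'=\phi(\Omega)$, where $\phi(w)=\Psi_{t+1}(zw)/\Psi_t(z)$. The function $\phi$ inherits the properties listed for $\psi$, and $\mathbb E\Omega'=\mathbb E\Omega=1$.

By continuity, $\phi(w_0)=w_0$ for some $w_0>0$. The two monotonicity properties then place $\phi(w)$ between $w_0$ and $w$, for every $w>0$. So for any differentiable convex function $\Phi$ on $(0,\infty)$,

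$$
\Phi(\Omega)-\Phi(\Omega')\ge\Phi'(\Omega')(\Omega-\Omega')\ge\Phi'(w_0)(\Omega-\Omega').
$$

Taking expectations gives $\mathbb E\Phi(\Omega')\le\mathbb E\Phi(\Omega)$. The choice $\Phi(w)=(w-1)^2$ gives (i). The choices $\Phi(w)=-w^\beta$, for $0\le\beta\le1$, give $c(s)\le c_p$, and hence (ii). ∎

### B.2 Proof of Theorem 2

Take $\psi(z)=\max(1,z)$, and choose the permutations independently and uniformly. Let $\beta\in[0,1]$ satisfy $\mathbb E\Omega^\beta=e^{-c_p}$.

**The gradient.** The coordinates of the gradient are

$$
g_\sigma(a)=\frac\rho m\Big(\Psi_1(\omega_{\sigma_1(a)})-\Psi_0(1)\Big).
$$

They sum to zero and are permuted by $\sigma_1$. Thus $\|g_\sigma\|$ does not depend on $\sigma$, and $\mathbb E_\sigma g_\sigma=0$.

The gradient is nonzero. Indeed, $\max_a\omega_a>1$, and a product of copies of $\Omega$ is at least $1$ with positive probability. So $\Psi_1(\max_a\omega_a)>\Psi_1(\min_a\omega_a)$.

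Next, $\max(1,z)=1+z-\min(1,z)$ and $\min(1,z)\le z^\beta$. Hence

$$
\Psi_1(\omega_a)=1+\omega_a-O\big(me^{-c_p(d-1)}\big).
$$

Since $J=\rho\,\Psi_0(1)$ and $\Psi_0(1)=\mathbb E\Psi_1(\Omega)$, it follows that $\|g_\sigma\|/J\to\|p-p_0\|/2$.

**Indistinguishability.** Run the algorithm on the reference task in which $\psi$ is replaced by the constant $1$. Its queries and its output $\hat g_0$ are independent of $\sigma$. Therefore

$$
\mathbb E\cos\angle(\hat g_0,g_\sigma)=0 .
$$

Now run it on $(\psi,\sigma)$ with the same internal randomness. The two runs coincide unless the reference run queries a prefix $y$ of length $d$ with $Z_\sigma(y)>1$. For each fixed $y$,

$$
\mathbb P_\sigma\big(Z_\sigma(y)>1\big)\le\mathbb E_\sigma Z_\sigma(y)^\beta=e^{-c_pd}.
$$

The runs thus differ with probability at most $Te^{-c_pd}$. A cosine changes by at most $2$, so the expected cosine, averaged over $\sigma$, is at most $2Te^{-c_pd}$. Some $\sigma$ satisfies the same bound. ∎

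### B.3 Proof of Theorem 3

Let every permutation be the identity, and put $M_0=e^{(\kappa_p-\tau)d}$. Compare the tasks with $\psi(z)=z$ and $\psi(z)=\min(z,M_0)$.

For the first task, $J_1=\rho$ and $g_1=\rho(p-p_0)$. For the second, a change of measure gives

$$
\frac{J_2}\rho=\mathbb E_{y\sim p^{\otimes d}}\min\big(1,M_0/Z(y)\big)\longrightarrow0,
$$

because $d^{-1}\log Z(y)\to\kappa_p$ in probability under $p^{\otimes d}$. Also $\|g_2\|\le J_2$. For large $l$, the balls of radius $\varepsilon J_i$ around $g_i$, for $i=1,2$, are therefore disjoint.

A guided rollout gives the same observations on both tasks unless $Z(y)>M_0$. By Markov's inequality, this has probability at most $1/M_0$. The observations from $T$ rollouts thus differ in total variation by at most $T/M_0$. Correcting both tasks requires this distance to be at least $1/3$. ∎

### B.4 Proof of Corollary 4

For the upper bound, note that $v_p\le l^2$ for large $l$, and that $L=O_p(\log l)$. Average $\lceil42/\varepsilon^2\rceil$ independent estimates from Theorem 1. By Markov's inequality, the error exceeds $\varepsilon J$ with probability at most $1/6$. Abort if the number of queries exceeds six times the bound on its expectation. This adds at most $1/6$ to the failure probability.

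For the lower bound, the tasks of Theorem 2 have $\|g\|\ge4\varepsilon J$ when $l$ is large. An estimate within $\varepsilon J$ of $g$ then has cosine at least $\sqrt{15}/4$ with $g$. An algorithm that corrects these tasks consequently has expected cosine at least

$$
\frac23\cdot\frac{\sqrt{15}}4-\frac13>0.3
$$

on each of them. Theorem 2 gives $T_l\ge0.15\,e^{c_p(l-1)}$. ∎
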